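# Weighted Network Diversion on Planar Acyclic Digraphs Is Not Polynomial Unless FPT = W[1]

Claude

*Autonomous unpublished manuscript*

The directed network-diversion problem (DND) asks for a cheapest set of edges whose deletion leaves an $s$-$t$ path and forces every such path through a given edge. Cullenbine, Wood, and Newman left its complexity on planar digraphs open, and listed the planar acyclic case as polynomial. We show that, with integer weights written in binary, DND has no polynomial-time algorithm even on planar acyclic digraphs, unless FPT = W[1]. Under the exponential-time hypothesis it cannot be solved there in time $L^{o(\log L)}$, where $L$ is the input length. We complement this with (a) an exact linear program of linear size for the case in which $s$ and $t$ share a face, (b) a randomized $O(\sqrt{\log n})$-approximation for all planar digraphs on $n$ vertices, and (c) an algorithm for all planar digraphs that decides an integer budget $W$ in time $2^{O(W)}L^{O(1)}$. The lower bound uses superpolynomial weights, and it does not establish NP-hardness.

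**Keywords:** network diversion; planar digraph; minimum cut; exponential-time hypothesis; linear programming; approximation

## 1. INTRODUCTION

### 1.1. The Network Diversion Problem

In network diversion (Curet [7]), an interdictor wants all traffic from a source $s$ to a sink $t$ to pass over one edge $e'$, where it can be observed or attacked. The interdictor may destroy other edges, each at a cost, but must leave $t$ reachable from $s$. Road networks motivate the planar case. One-way roads, and costs that depend on the direction of travel, motivate its directed version.

### 1.2. Existing Complexity Results

On general digraphs, even feasibility is NP-complete, by a theorem of Fortune et al. [11]. Cullenbine et al. [6] show that the optimization problem remains strongly NP-hard on acyclic digraphs. They leave the planar case open for both undirected and directed graphs.

The undirected planar case has since been solved. Bentert et al. [2] give a randomized polynomial-time algorithm for unweighted graphs, and Bentert et al. [3] give a deterministic $O(n\log n)$ algorithm for weighted graphs; see also Duan et al. [10]. For planar digraphs, Schrijver's disjoint-paths algorithm [15] decides feasibility in polynomial time. These facts suggest that planar DND should be polynomial, too.

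Two directed planar cases are stated to be polynomial in [6], and both need another look.

Corollary 6 of [6] concerns *$s$-$t$ planar* digraphs, in which $s$ and $t$ share a face. Its argument seeks a simple dual path by means of [15]. That algorithm does not minimize weight, and a simple dual path does not ensure that the two sides of the cut contain the required directed paths. Section 4 proves the statement in another way.

Corollary 7 of [6] concerns planar acyclic digraphs. Its argument assumes that deleting irrelevant vertices makes such a graph $s$-$t$ planar. A cube directed from one corner to the opposite corner is a counterexample. We show that the statement itself is false unless FPT = W[1].

Duan [9] studies a related problem, in which one keeps an $s_1$-$s_2$ path and destroys all $s_1$-$t$ paths. He gives an $O(\sqrt n)$-approximation on general digraphs and states NP-hardness on planar acyclic ones. That statement would not settle planar DND, since the diversion edge $(s_2,t)$ may destroy planarity. Moreover, the graph constructed in [9] has a minor consisting of a simple cubic graph and a vertex adjacent to all of its vertices. No simple cubic graph is outerplanar, so the constructed graph is not planar.

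### 1.3. New Results

Our main result, Theorem 1, encodes any binary constraint problem with $k$ variables and $D$ values as a planar acyclic instance of DND with $2^{O(k)}D^{O(1)}$ vertices. The constraint graph need not be planar. The weights can be as large as $(2^kD)^{O(k)}$.

The idea is as follows. Cuts express submodular costs, and two submodular interactions can cross in the plane at the price of some unwanted product terms. If the surviving path winds around $s$ and $t$, then a variable and its negative both become available, and the unwanted terms can be cancelled. One round of cancellation inserts an unrestricted new variable, and multiplies the number of variables and terms by only a constant.

Section 2 gives definitions, and Section 3 proves the lower bound. Section 4 presents the linear program for $s$-$t$ planar digraphs. Section 5 reduces planar DND to clause deletion in 2-CNF formulas, which yields the other two algorithms. Section 6 summarizes.

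## 2. PROBLEM DEFINITION

Let $G=(V,E)$ be a weakly connected digraph on $n$ vertices. Antiparallel edges are allowed, but loops and parallel edges are not. We are given distinct vertices $s,t$, a diversion edge $e'=(i',j')$, and integer weights $w_e\ge0$ with $w_{e'}=0$. A set $E_D\subseteq E\setminus\{e'\}$ is *diverting* if $G-E_D$ has an $s$-$t$ path and all its $s$-$t$ paths use $e'$.

**PLANAR DND**
**Given:** Planar $G$, together with $s,t,e',w$ and an integer $W$, all numbers in binary.
**Question:** Is there a diverting set of weight at most $W$?

Zero weights are only a convenience. If each $w_e$ with $e\ne e'$ is replaced by $|E|w_e+1$, then dividing the new optimum by $|E|$ and rounding down gives the old one. Our lower bounds therefore hold for the positive weights required in [6].

A *routing* consists of a partition $V=S\cup T$, a directed $s$-$i'$ path $P_S$ inside $S$, and a directed $j'$-$t$ path $P_T$ inside $T$. Its *cost* is the weight of the edges directed from $S$ to $T$.

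**Proposition 1.** *The minimum weight of a diverting set equals the minimum cost of a routing.*

**Proof.** Given a routing, the edges from $S$ to $T$ other than $e'$ form a diverting set. Given a diverting set $E_D$, let $S$ be the set reachable from $s$ in $G-E_D-e'$. Then $t\notin S$, and every edge leaving $S$ lies in $E_D\cup\{e'\}$. A surviving simple $s$-$t$ path lies in $S$ before $e'$. It avoids $S$ after $e'$, since otherwise $t\in S$. ∎

We use two standard assumptions (see Cygan et al. [8]). If FPT $\ne$ W[1], then $k$-CLIQUE has no algorithm with running time $f(k)n^{O(1)}$. If the exponential-time hypothesis (ETH) holds, then 3-COLORING on $\nu$ vertices has no algorithm with running time $2^{o(\nu)}$ (Impagliazzo et al. [13]).

## 3. COMPUTATIONAL COMPLEXITY FOR PLANAR DND

### 3.1. Folded Programs

Fix an odd integer $D=2d+1\ge3$, and let $I=\{-d,\dots,d\}$. All cost functions are integer-valued and given by tables. Write $\|f\|=\max|f|$.

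A function $f$ on a product of two finite chains is *submodular* if all its *mixed differences*

$$f(a,b)+f(a^+,b^+)-f(a,b^+)-f(a^+,b)$$

are nonpositive, where $a^+$ and $b^+$ are the successors of $a$ and $b$. Submodularity is preserved by addition, by exchanging the arguments, and by substituting nondecreasing functions for them. On $I^2$, the functions $|a-b|$ and $-ab$ are submodular, and every mixed difference of $-ab$ equals $-1$. Hence

$$h(a,b)-4\|h\|ab\quad\text{is submodular for every function }h\text{ on }I^2. \tag{1}$$

A *folded program* has variables $z_1,\dots,z_N\in I$. Put $z_{-i}=-z_i$, and arrange these $2N$ *literals* at the positions $-N<\dots<-1<1<\dots<N$. The objective, to be minimized, is a sum of terms of two kinds.

- A *chord* is a term $f(z_i,z_j)$ with $i<j$ and $f$ submodular. No two chords may cross: there are no chords on $(h,j)$ and $(i,l)$ with $h<i<j<l$. Chords on the same two positions are added together.
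- A *bridge* is a term $f(z_{i-1},z_{i+1})-4\|f\|\,z_i(z_{i-1}+z_{i+1})$, with $2\le i\le N-1$ and $f$ submodular. Different bridges use disjoint triples of positions.

The *size* of the program is $N$ plus the number of chords. Its *norm* is one plus the sum of the norms of its terms. A *tie* is a chord $M|z_i-z_j|$ with $M$ large; it serves to force equality.

### 3.2. Adding an Unrestricted Variable

The next lemma is the core of the proof. The functions $g_i$ in it need not be submodular, and there is one for every old variable.

**Lemma 1.** *Let $\Phi(z)$ be a folded program of size $\mu$ with variables $z_1,\dots,z_N$, and let $g_1,\dots,g_N$ be arbitrary functions on $I^2$. One can construct in polynomial time a folded program $\Phi'(z,x,y)$ of size at most $12\mu$, where $x$ is one new variable and $y$ is a vector of new variables, such that for all $z$ and $x$,*

$$\min_y\Phi'(z,x,y)=\Phi(z)+\sum_{i=1}^N g_i(z_i,x).$$

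*If the norm of $\Phi$ plus $\sum_i\|g_i\|$ is $B$, then $\Phi'$ has norm $O(\mu D^5B)$.*

**Proof.** *New variables.* Build a list $\Lambda$ by scanning the positions $i=-N,\dots,-1,1,\dots,N$. At position $i$, append the following *group*:

1. one variable $p_i$;
2. for each chord $c$ with right end $i$, from innermost to outermost, two variables $v'_c,q_c$;
3. for each chord $c$ with left end $i$, from outermost to innermost, four variables $u_c,m_c,v_c,r_c$.

Set $x=p_{-N}$. For a chord $c$ on positions $i<j$, the intended values are

$$u_c=z_i,\qquad v_c=v'_c=z_j,\qquad\text{every }p,q,m,r\text{ equal to }x. \tag{2}$$

Write $\pi(\cdot)$ for the predecessor in $\Lambda$. Note that $\pi(u_c)$ and $\pi(p_i)$ are always variables of type $p$, $q$, or $r$. Place $\Lambda$, **in reverse order**, at positions $N+1,\dots,N'$.

*New chords.* Delete all old chords, and insert chords on the following pairs. Here $c$ ranges over the old chords, with ends $i<j$.

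- *Front ties:* $(z_i,u_c)$, $(z_j,v'_c)$, and $(m_c,r_c)$.
- *Corrections:* $(z_i,p_i)$ for every old position $i$, positive or negative.
- *Back ties:* $(v_c,v'_c)$, $(m_c,q_c)$, and $(\pi(u_c),m_c)$; also $(\pi(p_i),p_i)$ for every old position $i\ne-N$.

Front ties and corrections use the positive positions of the new variables. Back ties use their negative positions, which is possible because $|a-b|=|(-a)-(-b)|$.

Every variable of type $p,q,m,r$ other than $x$ is tied to an earlier variable of one of these types. Therefore all ties hold if and only if (2) holds.

*The chords do not cross.* Among the front ties and corrections, $(m_c,r_c)$ passes over only $v_c$, at whose positive position no chord ends. Each of the others joins an old position $i$ to a member of group $i$. The groups appear in reverse order, so these chords are nested.

The back ties lie to the left of position $-N$, so they need only be compared with each other. The tie $(\pi(p_i),p_i)$ passes over nothing. The tie $(\pi(u_c),m_c)$ passes over only $u_c$, where no back tie ends. The scan lists the ends of the old chords as a balanced sequence of parentheses. Thus the stretches of $\Lambda$ from $u_c$ to $q_c$ are nested or disjoint, and a stretch nested in that of $c$ lies strictly between $r_c$ and $v'_c$. It follows that the ties $(m_c,q_c)$ and $(v_c,v'_c)$ do not cross either.

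*Costs.* Keep the old bridges. For each old chord $c$, with function $f_c$, add the bridge

$$f_c(u_c,v_c)-4\|f_c\|\,m_c(u_c+v_c).$$

Its three variables are consecutive and belong to no other bridge. Under (2), the old and new bridges sum to

$$\Phi(z)-x\sum_{i=1}^N\gamma_iz_i$$

for certain integers $\gamma_i$. For $i>0$, put $h_i(a,b)=g_i(a,b)+\gamma_iab$, and give the corrections at $i$ and $-i$ the costs

$$h_i(z_i,p_i)-4\|h_i\|z_ip_i\qquad\text{and}\qquad-4\|h_i\|z_{-i}p_{-i}.$$

Both are submodular, by (1). Under (2) their sum is $h_i(z_i,x)$, because $z_{-i}=-z_i$. The whole objective then equals $\Phi(z)+\sum_i g_i(z_i,x)$.

Choose the multiplier $M$ of the new ties to be one more than twice the total norm of all bridges and corrections. For fixed $z$ and $x$, any violation of (2) is then more expensive than (2) itself. This proves the identity.

*Size.* If $\Phi$ has $A$ chords, then $\Phi'$ has $3N+6A$ variables and at most $4N+6A$ chords, for a total of at most $12\mu$. Since $\sum_i|\gamma_i|\le8B$, the bridges and corrections have total norm $O(D^4B)$. Each of the $O(\mu)$ ties thus has norm $O(D^5B)$. ∎

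### 3.3. Removing the Bridges

A *plain* folded program has no bridges. Its variables take values in $\{1,\dots,R\}$, and $z_{-i}=R+1-z_i$.

**Lemma 2.** *Every folded program can be converted in polynomial time into a plain one with $R=D^2$ and the same minimum. The size grows by a constant factor, and the norm by a factor polynomial in $D$.*

**Proof.** Replace each variable $z_i$ by a pair $(z_i,y_i)\in I^2$. Order the pairs lexicographically and number them $1,\dots,R$. Negating a pair reverses this order, as required. The first coordinate is nondecreasing in this order, so the chords remain submodular.

Replace a bridge centered at $i$ by the two terms

$$2\|f\|\,|z_{i-1}-y_i|-4\|f\|z_{i-1}z_i\qquad\text{and}\qquad f(y_i,z_{i+1})-4\|f\|z_iz_{i+1}.$$

They join consecutive positions, so they cross nothing. The coordinate $y_i$ occurs in no other term. Minimizing over it recovers the bridge, because $y_i=z_{i-1}$ is optimal.

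It remains to check submodularity. A step of the outer pair, at position $i-1$ or $i+1$, matters only if it increases the first coordinate. Consider such a step together with a step of the middle pair.

If the middle step keeps $z_i$ fixed, the mixed difference is nonpositive because $|a-b|$ and $f$ are submodular. Otherwise the middle step goes from $(z_i,d)$ to $(z_i+1,-d)$. In either term, the product then contributes $-4\|f\|$ and the other summand contributes at most $4\|f\|$. ∎

We apply Lemma 2 only once, after all uses of Lemma 1. This keeps the number of values at $D^2$.

### 3.4. From Plain Programs to Planar Networks

**Lemma 3.** *Given a plain folded program of size $\mu$ and norm $B$ with $R\ge2$ values, one can construct in polynomial time an instance of DND and an integer $K$ such that the optimum of the instance is $K$ plus the minimum of the program. The digraph is planar and acyclic, with unique source $s$ and unique sink $t$. It has $O(\mu^2R^3)$ vertices and weights at most $(\mu RB)^{O(1)}$.*

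**Proof.** The construction has five steps. Brackets $[\cdot]$ denote indicator values.

*Step 1: Columns.* Put literal $z_i$ on the horizontal axis, at abscissa $2i-1$ if $i>0$ and at $2i+1$ if $i<0$. Draw the chords as semicircles above the axis. From each integer abscissa in $[-2N,2N]$, raise a vertical *column* higher than all chords.

Wherever a chord crosses an odd column, insert a new variable. Tie it, with multiplier $2B$, to the preceding variable or literal along the chord. Move the chord's own cost to its last piece. The minimum is unchanged. There are now $O(\mu^2)$ variables and terms, and each term joins neighboring odd columns across one even column.

*Step 2: Thresholds.* Let $f(a,b)$ be a term whose left end has value $a$ and whose right end has value $b$. We use a standard decomposition (e.g., Cohen et al. [4]), verified by telescoping:

$$f(a,b)=f(a,R)+f(1,b)-f(1,R)+\sum_{\alpha=2}^{R}\sum_{\beta=1}^{R-1}C_{\alpha\beta}[a\ge\alpha][b\le\beta],$$

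where

$$C_{\alpha\beta}=f(\alpha,\beta)+f(\alpha-1,\beta+1)-f(\alpha-1,\beta)-f(\alpha,\beta+1)\ge0.$$

Draw the threshold terms side by side in place of $f$. For each variable, collect all terms that depend on it alone. Up to a constant, write their sum as a nonnegative nondecreasing function plus a nonnegative nonincreasing one.

Call the resulting objective $\Psi$. It is nonnegative and differs from the objective of Step 1 by a known constant. Let $M$ exceed the sum of the norms of its terms.

*Step 3: Two spirals.* For $1\le j\le2N$, join the bottoms of columns $j$ and $-j$ by a semicircle below the axis. For $2\le j\le2N$, join the tops of columns $j$ and $2-j$ by a semicircle above the columns. Both families are nested, and they produce two disjoint simple curves.

- The *odd spiral* starts at $s$, the top of column $1$. It runs through columns $1,-1,3,-3,\dots$ and ends at $i'$, the top of column $-(2N-1)$.
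- The *even spiral* starts at $j'$, the top of column $-2N$. It runs through columns $-2N,2N,\dots,-2,2,0$ and ends at $t$, the bottom of column $0$.

Direct both curves as described. The points $i'$ and $j'$ are neighbors; join them by $e'$.

The literals $z_i$ and $z_{-i}$ are the ends of one lower semicircle. Contract it to a single node representing $z_i$, and call its outer side *high* and its inner side *low*. For the nodes inserted in Step 1, the right side is high and the left side is low.

*Step 4: Probes.* A *probe* is a connection from a node of the odd spiral to a *target* vertex on the even spiral. It carries a nonnegative function $\varphi$ of the node's variable. This function must be nondecreasing if the probe leaves on the high side, and nonincreasing if it leaves on the low side.

Where a term $C[a\ge\alpha][b\le\beta]$ crosses the even spiral, replace a short piece of that spiral by a *diamond*: two parallel directed paths of length two. The left half of the term becomes a probe with function $C[a\ge\alpha]$, whose target is the left middle vertex. The right half becomes a probe with function $C[b\le\beta]$, whose target is the right middle vertex. These probes obey the monotonicity rule. In particular, at a negative literal both the sides and the order of values are reversed.

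Each side of each node faces the even spiral. So before, between, or after the probes on either side, we can draw a further probe to a new vertex of the even spiral that lies outside all diamonds. Add such probes for the two one-variable functions of Step 2.

Also add three *guards* at each node, where "first" and "last" refer to the direction of the odd spiral:

- a first probe and a last probe on the low side, each with $\varphi(r)=M(R-r)$;
- a last probe on the high side, with $\varphi(r)=2Mr$.

*Step 5: Blocks.* Replace each node by a grid with one row per probe and $R$ *rails*, numbered from the low side to the high side. Rails are directed along the spiral. An entry vertex feeds all rails, and all rails feed an exit vertex. The rows occur in the order

$$\text{low guard, other high probes, high guard, other low probes, low guard.} \tag{3}$$

Keep the order of the probes on each side, so that the drawing remains planar.

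Direct each row toward the side of its probe, and continue it by one edge to the target. The edge of that row which leaves rail $r$ has weight $\varphi(r)$. Thus weights are nondecreasing along every probe. All edges outside probes have weight zero.

No edge leads from the even spiral back to the odd one. The digraph is therefore acyclic, and the remaining structural and size claims follow from the construction. Let $K_0$ be $2MR$ times the number of blocks. We show that the optimum is $K_0+\min\Psi$.

*Upper bound.* Fix an assignment. Let $P$ be the $s$-$t$ path through $e'$ that follows, in each block, the rail given by the assignment. In each diamond, let $P$ visit the target whose probe has the smaller function value.

Delete every edge that belongs neither to $P$ nor to a probe. For each probe whose target lies on $P$, also delete its edge leaving $P$. The remaining probes that leave $P$ lead to dead ends, so $P$ is the only surviving $s$-$t$ path.

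The guards cost $2MR$ per block. Each diamond costs

$$\min\{C[a\ge\alpha],\,C[b\le\beta]\}=C[a\ge\alpha][b\le\beta].$$

The total is $K_0$ plus the value of $\Psi$.

*Lower bound.* Let $E_D$ be diverting, and let $P$ be a surviving path. Before $e'$, the path visits every row of every block. After $e'$, it visits one target in each diamond and all targets outside diamonds.

Suppose that a probe has its target on $P$, and that $P$ leaves its row on rail $r$. The rest of that probe bypasses $e'$. Hence $E_D$ contains one of its edges, of weight at least $\varphi(r)$. Probes are edge-disjoint, so these contributions add.

In one block, let $r_0,r_1,r_2$ be the rails on which $P$ leaves the three guard rows. By (3), the rail number can only increase from $r_0$ to $r_1$, and can only decrease from $r_1$ to $r_2$. The guards contribute at least

$$2MR+M(r_1-r_0)+M(r_1-r_2).$$

If $r_0=r_1=r_2$ fails in some block, then $w(E_D)\ge K_0+M>K_0+\min\Psi$. Otherwise $P$ leaves all rows of each block on one rail. These rails define an assignment, and the other probes contribute at least its value under $\Psi$. ∎

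### 3.5. The Lower Bound

**Theorem 1.** *Let $k\ge2$, and let functions $g_{ij}:I^2\to\{0,1\}$ be given for $1\le i<j\le k$. In time $2^{O(k)}D^{O(1)}$, one can construct an instance of PLANAR DND whose answer is "yes" if and only if $\sum_{i<j}g_{ij}(x_i,x_j)=0$ for some $x\in I^k$. The digraph is acyclic, has unique source $s$ and unique sink $t$, and has $O(144^kD^6)$ vertices. The weights are at most $(2^kD)^{O(k)}$.*

**Proof.** Start with the folded program that has the single variable $x_1$ and no terms. For $j=2,\dots,k$, apply Lemma 1 to add $x_j$. Use $g_{ij}$ for each earlier $x_i$, and the zero function for all other variables.

The resulting program has size at most $12^k$, norm $(2^kD)^{O(k)}$, and minimum $\min_x\sum_{i<j}g_{ij}(x_i,x_j)$. Apply Lemmas 2 and 3, and set $W=K$. ∎

**Corollary 1.** *Consider PLANAR DND on acyclic digraphs with unique source $s$ and unique sink $t$, with weights in binary.*

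*(a) It has no polynomial-time algorithm unless FPT = W[1].*

*(b) Unless ETH fails, it has no algorithm with running time $L^{o(\log L)}$, where $L$ is the input length. This holds even when the weights are at most $n^{O(\log n)}$.*

**Proof.** (a) Given an instance of $k$-CLIQUE, add isolated vertices to make their number $D$ odd and at least three. Identify the vertices with $I$. Let $g_{ij}$ vanish exactly on adjacent pairs. By Theorem 1, a polynomial algorithm for PLANAR DND would solve $k$-CLIQUE in time $2^{O(k)}D^{O(1)}$.

(b) We use the usual grouping argument [8]. Pad an instance of 3-COLORING to $\nu=k^2$ vertices, and split them into $k$ groups of size $k$. Let $x_i$ encode one of the $D=3^k$ colorings of group $i$. Let $g_{ij}$ vanish exactly when groups $i$ and $j$ together are properly colored.

Theorem 1 gives an instance with $L=2^{O(k)}$ and weights $2^{O(k^2)}$. Each block has $D^2$ rails, so $n\ge9^k$ and the weights are $n^{O(\log n)}$. A running time of $L^{o(\log L)}$ would be $2^{o(\nu)}$. ∎

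## 4. AN EXACT LINEAR PROGRAM FOR s-t PLANAR DND

Acyclicity does not remove the difficulty, but placing $s$ and $t$ on a common face does. The formulation below builds on face potentials for planar flows (Hassin [12]) and on winding numbers for paths between two faces (Colin de Verdière and Schrijver [5]).

A *corner* of a plane digraph is an angle between consecutive edges at a vertex. Each edge gives four *links* between corners:

- two *cross links*, one at each end of the edge, directed from its left side to its right side;
- two *side links*, one on each side of the edge, directed from its tail to its head.

Corners and links form a connected plane graph $H$. Its faces correspond to the vertices, edges, and faces of the digraph. The face of $H$ that corresponds to an edge is the *rectangle* bounded by its four links.

Suppose that $s$ and $t$ share a face. Draw an extra edge $e''=(t,s)$ in that face, and form $H$ for $G+e''$. Choose an integer function $\theta$ on the links whose counterclockwise signed sum is $1$ around the rectangle of $e'$, is $-1$ around that of $e''$, and is $0$ around every other face of $H$. The signed crossings of a dual path between the two rectangles provide such a function.

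**Variables:** There are four real potentials $\lambda_0(\kappa),\dots,\lambda_3(\kappa)$ for each corner $\kappa$, and two variables $\beta_e,\beta'_e\ge0$ for each $e\in E$. For a link from $\kappa$ to $\kappa'$, abbreviate

$$\Delta_j=\lambda_j(\kappa')-\lambda_j(\kappa)+\theta(\text{link}).$$

**Formulation Q:** Minimize $\sum_{e\in E}w_e(\beta_e+\beta'_e)$ subject to

$$\lambda_0\le\lambda_1\le\lambda_2\le\lambda_3\le\lambda_0+1\quad\text{at each corner}, \tag{4}$$

$$\Delta_0=\Delta_2=0,\quad\Delta_1\le0\le\Delta_3\quad\text{on each cross link}, \tag{5}$$

$$\Delta_1=\Delta_3=0\quad\text{on each side link}, \tag{6}$$

$$\Delta_3=1\quad\text{on the cross links at the tail of }e'\text{ and the head of }e'', \tag{7}$$

$$\Delta_1=-1\quad\text{on the cross links at the head of }e'\text{ and the tail of }e'', \tag{8}$$

$$\beta_e\ge\Delta_2,\quad\beta'_e\ge-\Delta_0\quad\text{on the left side link of each }e\in E. \tag{9}$$

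**Theorem 2.** *If $s$ and $t$ share a face, then Q is feasible exactly when DND is, and the two have the same optimum. Q has size $O(n)$ and a totally unimodular constraint matrix. An optimal diverting set can be found from it in polynomial time.*

**Proof.** Each constraint contains at most one potential with coefficient $+1$ and at most one with coefficient $-1$. Each $\beta$ or $\beta'$ occurs in just one of the constraints (4)–(9). The matrix is therefore totally unimodular. The right-hand sides are integers, so it suffices to compare integer solutions with routings.

*From a routing to a solution.* The paths $P_S,P_T$ and the edges $e',e''$ form a simple directed cycle. Every face lies to its left or to its right. Give each corner a type in $\mathbb Z_4$, according to its face and its vertex:

$$(\text{left},S)=0,\quad(\text{right},S)=1,\quad(\text{right},T)=2,\quad(\text{left},T)=3.$$

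Along each link, the type changes by some $\omega\in\{-1,0,1\}$. The signed sum of $\omega$ is $4$ around the rectangle of $e'$ and $-4$ around that of $e''$. Every other face of $H$ sees at most two types, which are consecutive, so its sum is zero.

Hence $\omega-4\theta$ is the difference of an integer potential $\lambda$ on the corners. We may choose $\lambda$ congruent to the type modulo 4. Put $\lambda_j=\lfloor(\lambda+j)/4\rfloor$, so that (4) holds. The only nonzero values of $\Delta_j$ are the following.

- On a cross link of a cycle edge, $\Delta_3=1$ at a vertex of $S$, and $\Delta_1=-1$ at a vertex of $T$.
- On a side link from $S$ to $T$, either $\Delta_2=1$ or $\Delta_0=-1$.
- On a side link from $T$ to $S$, either $\Delta_2=-1$ or $\Delta_0=1$.

Thus (5)–(8) hold, and the smallest feasible $\beta,\beta'$ give exactly the cost of the routing.

*From an integer solution to a routing.* By (4) and (5), the number $\lambda_2-\lambda_0$ is $0$ or $1$ and is the same at all corners of a vertex. Put the vertex in $S$ if this number is $0$, and in $T$ otherwise.

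At a vertex of $T$ we have $\lambda_3=\lambda_2$, so $\Delta_3=0$ on its cross links. At a vertex of $S$ we have $\lambda_1=\lambda_0$, so $\Delta_1=0$ on its cross links. Therefore (7) and (8) give $s,i'\in S$ and $j',t\in T$.

For an edge other than $e'$ and $e''$, sum $\Delta_3$ around its rectangle. By (6), its two cross links have the same value of $\Delta_3$. Take this nonnegative value as the flow on the edge. Summing around each vertex and using (7) shows that this is a unit flow from $s$ to $i'$. It uses only vertices of $S$, so it contains a path $P_S$. In the same way, $-\Delta_1$ supplies $P_T$.

Finally, an edge $e$ from $S$ to $T$ has $\Delta_2-\Delta_0=1$ on its left side link. So $\beta_e+\beta'_e\ge1$, and the routing costs no more than the solution. ∎

## 5. ALGORITHMS FOR GENERAL PLANAR DND

Without a common face, integer potentials give way to labels in a free group. These labels, and the idea of listing the possible crossing patterns, are due to Schrijver [15]. We add the cut and its cost to his framework.

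### 5.1. Crossing Words

Attach four new vertices by zero-weight pendant edges $(s_0,s)$, $(i',i_0)$, $(j_0,j')$, and $(t,t_0)$. Call the new vertices *terminals*. Extend every routing so that $P_S$ runs from $s_0$ to $i_0$ and $P_T$ runs from $j_0$ to $t_0$. Fix an embedding and a rooted spanning tree of its dual.

Let $F$ be the free group on two generators $g_S,g_T$. Given a routing, define $\chi(e)$ to be $g_S$ on $P_S$, $g_T$ on $P_T$, and $1$ elsewhere. For a face $f$, let $\phi(f)$ be the ordered product of the letters $\chi(e)^{\pm1}$ along the dual tree path from the root to $f$. The exponent is positive when the path crosses $e$ from left to right.

**Lemma 4.** *In polynomial time, one can list a set $\mathcal L$ of reduced words that contains $\phi(f)$ for every routing and every face $f$.*

**Proof.** Draw the dual tree path to $f$ as a simple curve. Extend it by four segments to a simple curve that visits the four terminals and crosses edges $O(n)$ times. To obtain each segment, follow a dual path from the next terminal until it first meets the existing curve, and then run alongside that curve to its end.

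Cut the sphere along the five segments. The result is a disk whose boundary consists of ten open *sides* and ten points between them. The paths $P_S$ and $P_T$ become $O(n)$ disjoint arcs in this disk.

If some arc has both ends on one side, push an innermost such arc across that side. This removes two consecutive, opposite crossings by the same path, so it preserves $\phi(f)$. Repeat until no such arc remains.

Now record, for each pair of the twenty boundary pieces, how many arcs join them. These numbers determine the arrangement, because disjointness fixes the order of the arc ends along every side. Regluing the sides and tracing from $s_0$ and $j_0$ then determines $\phi(f)$. There is a constant number of counts, each $O(n)$, so we can try all possibilities. ∎

Close $\mathcal L$ under taking prefixes. For an edge $e$ with left face $f$ and right face $f'$, put

$$\eta(e)=\phi(f)\chi(e)\phi(f')^{-1}.$$

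This function has three properties.

1. It equals $1$ on the edges crossed by the dual tree.
2. Around each nonterminal vertex, the ordered signed product of its values is $1$.
3. On the pendant edge at $i_0$, it equals $\gamma g_S\gamma^{-1}$ for some $\gamma\in\mathcal L$. On those at $j_0$ and $t_0$, it has the form $\gamma g_T\gamma^{-1}$, each with its own $\gamma\in\mathcal L$.

The edges not crossed by the dual tree form a spanning tree of the digraph. Root it at $s_0$ and work upward from the leaves. The three words in property 3 then determine $\eta$ everywhere, each value being a product of at most three pendant values or their inverses.

We thus obtain polynomially many *candidates* for $\eta$, including the one belonging to any given routing. For every candidate, the exponent sum of $g_S$ is a unit $s_0$-$i_0$ flow, possibly negative on some edges. Likewise, the exponent sum of $g_T$ is a unit $j_0$-$t_0$ flow.

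### 5.2. Reduction to Clause Deletion

**Theorem 3.** *Given an instance of PLANAR DND, one can construct in polynomial time a list of 2-CNF formulas, each with hard clauses and weighted soft clauses, with the following properties.*

*(a) Every assignment that satisfies the hard clauses of a formula yields, in polynomial time, a routing whose cost is the weight of the violated soft clauses.*

*(b) For every routing, some formula has such an assignment with the same cost.*

**Proof.** Define a graph $\mathcal T$ on $F\times\{S,T\}$. It has a *switch edge* between $(\gamma,S)$ and $(\gamma,T)$ for each $\gamma\in F$. It also has directed *path edges* $(\gamma,S)\to(\gamma g_S,S)$ and $(\gamma,T)\to(\gamma g_T,T)$. Contracting the switch edges gives the Cayley tree of $F$, so $\mathcal T$ is a tree. The group acts on it by left multiplication. Let $\mathcal T_0$ be the finite subtree on $\mathcal L\times\{S,T\}$.

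Fix a candidate $\eta$, and use corners and links as in Section 4. We seek a label $\ell(\kappa)\in\mathcal T_0$ for each corner $\kappa$.

For each corner and each edge of $\mathcal T_0$, introduce a Boolean variable stating on which side of that edge the label lies. Add hard clauses that forbid choosing two disjoint sides. Their solutions are exactly the orientations of $\mathcal T_0$ toward a single node, and so they encode the labels. For a side $X$ of any edge of $\mathcal T$, the statement "$\ell(\kappa)\in X$" is now a literal or a constant.

Add the following clauses.

1. For each side link $\kappa\to\kappa'$, require that no path edge separate $\ell(\kappa)$ from $\ell(\kappa')$.
2. For each cross link $\kappa\to\kappa'$ of an edge $e$, require that no switch edge separate $\ell(\kappa)$ from $\eta(e)\ell(\kappa')$. For the head side $X$ of each path edge, also require $\ell(\kappa)\in X\Rightarrow\eta(e)\ell(\kappa')\in X$.
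3. For the left side link $\kappa\to\kappa'$ of each edge $e$, and the side $X$ of each switch edge that contains its $S$-end, add the soft clause $\ell(\kappa)\in X\Rightarrow\ell(\kappa')\in X$ with weight $w_e$.

Families 1 and 2 are hard, and each of their requirements consists of one or two implications. Only tree edges in the subtree spanned by $\mathcal T_0\cup\eta(e)\mathcal T_0$ can give nontrivial clauses. The formula therefore has polynomial size.

Suppose that the hard clauses hold. By family 1, all corners of a face $f$ have the same first coordinate; call it $\phi(f)$. By family 2, all corners of a vertex have the same second coordinate, which defines a partition $S\cup T$. Family 2 also shows that, for an edge $e$ with left face $f$ and right face $f'$, the element

$$\phi(f)^{-1}\eta(e)\phi(f') \tag{10}$$

is a nonnegative power of $g_S$ if an end of $e$ lies in $S$, and a nonnegative power of $g_T$ if an end lies in $T$.

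The exponent sum of $g_S$ in (10) differs from that in $\eta(e)$ by a difference of face potentials. Such differences form a circulation. Hence these exponent sums form a nonnegative unit $s_0$-$i_0$ flow, supported inside $S$. This flow contains a path $P_S$, and $g_T$ similarly gives $P_T$.

An edge $e$ violates exactly one clause of family 3 if it goes from $S$ to $T$, and none otherwise. This proves (a).

For (b), take the candidate $\eta$ of the given routing. Label the corner of vertex $v$ in face $f$ by $\phi(f)$ and the part containing $v$. Then (10) equals $\chi(e)$, so all hard clauses hold, and the cost is as computed above. ∎

Two known results now apply. The minimum number of clauses whose deletion makes a 2-CNF formula satisfiable can be approximated within $O(\sqrt{\log m})$ in randomized polynomial time, for $m$ variables (Agarwal et al. [1]). Whether $W$ deletions suffice can be decided in time $2^{O(W)}$ times a polynomial (Razgon and O'Sullivan [14]).

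**Corollary 2.** *PLANAR DND can be decided in time $2^{O(W)}L^{O(1)}$. On feasible instances, its optimization version has a randomized polynomial-time $O(\sqrt{\log n})$-approximation algorithm.*

**Proof.** For the first claim, repeat each hard clause $W+1$ times and each soft clause of weight $w_e$ a total of $\min\{w_e,W+1\}$ times. Apply [14] to each formula.

For the second, first test whether the optimum is zero. If it is not, try every power of two $W$ up to twice the total weight. One of these lies between the optimum and twice the optimum. Replace each $w_e$ by $\min\{\lceil|E|w_e/W\rceil,\,|E|^3\}$. For that choice of $W$, the new optimum is at most $2|E|$, and a routing of new cost $C<|E|^3$ has old cost at most $CW/|E|$.

Represent weights by repetition, repeat hard clauses $|E|^3$ times, and apply [1] to each formula. For the right $W$ and the right formula, the output violates $O(|E|\sqrt{\log n})$ clauses. Except on instances of bounded size, which can be solved directly, this is fewer than $|E|^3$. The output then satisfies all hard clauses and gives a routing of old cost $O(W\sqrt{\log n})$. Return the cheapest routing found. ∎

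## 6. CONCLUSIONS

Table 1 collects the results. Assuming FPT $\ne$ W[1], edge directions separate the two weighted planar problems: the undirected one is solvable in nearly linear time, while the directed one is not polynomial, even on acyclic networks.

**TABLE 1.** Complexity of planar network diversion, with weights in binary.

| Type of network | Earlier status | This paper |
|---|---|---|
| Undirected planar | $O(n\log n)$ [3] | – |
| Directed, $s$-$t$ planar | Stated to be polynomial [6] | Exact linear program of size $O(n)$ |
| Directed, planar, acyclic | Stated to be polynomial [6] | Not polynomial unless FPT = W[1]; no $L^{o(\log L)}$ algorithm under ETH |
| Directed, planar | Open [6] | The same lower bounds; randomized $O(\sqrt{\log n})$-approximation; $2^{O(W)}L^{O(1)}$ decision algorithm |

Three questions remain open. First, the reduction has size exponential in $k$, so it leaves open whether planar DND is NP-hard or solvable in quasi-polynomial time. Second, each use of Lemma 1 multiplies the weights, so the lower bound does not cover unit or polynomially bounded weights. Third, we do not know whether planar DND has a constant-factor approximation.
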